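# Causal Thresholds with Continuous Exposures: An All-or-Nothing Law for Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many observational studies aim to find the level at which a continuous exposure starts to affect an outcome. Such a threshold seems especially vulnerable to unmeasured confounding, because the effects just above it are arbitrarily small. We determine how much hidden bias it can withstand. Suppose that the effect grows at least like the $k$th power of the distance from the threshold. Suppose also that the exposure follows Rosenbaum's dose model with parameter $1/\sigma$, or contains an unrecorded smooth random component of size $\sigma$. Confounding is otherwise arbitrary. There is a critical scale $\sigma_N^*=(\log N)^{1+q}(\log N/N)^{1/(2k+1)}$, where $q=0$ for the dose model, $q=1/2$ for normal noise and $q=1$ for general analytic densities. Above a constant multiple of this scale, the threshold can be located at the minimax rate $N^{-1/(2k+1)}$ of a randomized trial. Below another constant multiple, no estimator is asymptotically better in the worst case than a guess that ignores the data. The optimal estimator is a confidence bound that is valid in finite samples.

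## 1. Introduction

The level at which an exposure begins to do harm is often the main scientific question about it. Regulators need this level to set limits, and clinicians need it to define high-risk groups. Finding it from observational data is difficult for three reasons. First, the effect may emerge gradually, with an unknown shape. Second, nonparametric adjustment becomes inaccurate as the number of covariates grows. Third, an unmeasured confounder can produce a trend much larger than the effects near the threshold.

Bong and Lee (2023) approached this question through local causal effects. They estimated the average causal derivative effect (ACDE) by matching, tested for the absence of a local effect at a series of exposure levels, and used the results to propose a cutoff for patients with lung disease. They also gave a sensitivity analysis in which a parameter $\Gamma$ bounds the odds ratios of the generalized propensity score. Their main finding loses significance beyond $\Gamma=1.255$. Accurate estimators of the exposure-response function and its derivative are available when all confounders are measured (Bonvini and Kennedy, 2022; Zhang and Chen, 2025). Sensitivity analyses for continuous exposures bound $p$-values or effects when some are not (Rosenbaum, 1989; Zhang et al., 2024; Dalal and Tchetgen Tchetgen, 2025). Small effects are typically sensitive to small biases (Rosenbaum, 2004), which suggests that hidden bias should prevent consistent estimation of a threshold.

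Without confounding, threshold estimation is well studied. Mallik et al. (2011) estimate the point at which a regression function leaves its baseline. Raimondo (1998) and Goldenshluger et al. (2006) give minimax rates for a singularity in a function that is otherwise smooth, with fixed smoothness bounds. Discontinuity and kink designs supply a second idea that we use: if the exposure has a smooth density given each individual's latent type, then confounding cannot create a singularity (Lee, 2008; Card et al., 2015). Porter and Yu (2015) and Hansen (2017) treat a jump and a parametric kink at an unknown location. Closest to our first test, Eckles et al. (2025) use a known noise distribution in the running variable to build weights that balance a latent variable across a known cutoff. These works do not determine how much confounding is compatible with locating an unknown threshold of unknown shape.

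We answer this question up to constant factors, including the power of the logarithm. Up to a critical strength, hidden bias leaves the rate of a randomized trial unchanged. A constant factor beyond that strength, the data can be asymptotically indistinguishable from a trial with no effect. The critical strength grows quickly with the sample size. In Rosenbaum's dose model, the trial rate survives odds ratios as large as
$$\Gamma=\exp\big\{cN^{1/(2k+1)}(\log N)^{-(2k+2)/(2k+1)}\big\}.$$
We assume no smoothness of the effect above the threshold.

Section 2 sets out the framework and identifies the threshold. Section 3 constructs tests of no local effect and combines them into a confidence bound. Section 4 gives its accuracy and the all-or-nothing law. Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2. Notation and Causal Framework

We observe independent and identically distributed pairs $(Z_i,Y_i)$, $i=1,\dots,N$, and drop the index for a generic individual. The exposure $Z$ is real-valued, and the potential outcomes $Y(z)$ lie in $[0,1]$. An unbounded outcome can first be passed through a bounded transformation, which preserves the sharp hypothesis of no effect. We study the exposure range $J=[-1,2]$.

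The variable $U$ collects all confounders, measured or not, and takes values in an arbitrary measurable space. Our procedures never use it. We write $\varphi$ for the standard normal density and $\mathbb I$ for an indicator.

**Assumption 1** (Consistency). $Y=Y(Z)$.

**Assumption 2** (Latent Ignorability). Given $U$, the exposure $Z$ is independent of the curve $Y(\cdot)$.

Assumption 2 alone is no restriction, since $U$ may contain the whole curve. The substantive condition concerns how the exposure is assigned.

**Assumption 3** (Assignment). Given $U=u$, the exposure has a density $e(z\mid u)$ on $J$. One of the following holds, with $0<\sigma\le1$.

- **(R)** *Dose model*, with index $q=0$. We have $e(z\mid u)=\kappa(u)e_0(z)\exp\{\theta(u)z\}$, where $0\le\theta(u)\le\gamma=1/\sigma$. The functions $\kappa$, $e_0$ and $\theta$ are unknown, and $e_0$ need not be continuous.
- **(N)** *Normal noise*, with index $q=1/2$. Given $U$, the exposure is normal with an arbitrary mean and a standard deviation of at least $\sigma$.
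- **(G)** *General smooth noise*, with index $q\ge1/2$. For every $n\ge0$, $|\partial_z^ne(z\mid u)|\le\sigma^{-n-1}(n!)^q$ on $J$.
- **(F)** *Finite smoothness.* For one given $n\ge1$, $|\partial_z^ne(z\mid u)|\le L$ on $J$.

Model (R) is that of Rosenbaum (1989), within a stratum of exactly matched individuals. Model (N) is the usual normal propensity model (Hirano and Imbens, 2004), except that its mean may depend on anything, including the potential outcomes. It is a special case of (G). By Cauchy's estimates, (G) with $q=1$ covers logistic and Student noise, and the shape of the noise may vary with $U$. In the first three models, a smaller $\sigma$ permits more confounding.

Let $\mu(z,u)=\mathbb E[Y(z)\mid U=u]$ and $\mu_0(u)=\mu(-1,u)$. The **causal threshold** $\tau$ is the largest $s\in J$ such that, almost surely,
$$\mu(z,U)=\mu_0(U)\qquad\text{for all }-1\le z<s.$$
The observed regression splits into a causal part and a confounding part:
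$$\mathbb E[Y\mid Z=z]=a(z)+b(z),\qquad a(z)=\mathbb E[\mu(z,U)-\mu_0(U)\mid Z=z],\quad b(z)=\mathbb E[\mu_0(U)\mid Z=z].$$
Here $a(z)$ is the effect of exposure $z$, relative to baseline, on those who receive it. It vanishes below $\tau$.

**Assumption 4** (Onset). The threshold lies in $[0,1]$. The marginal density $f$ of $Z$ satisfies $\zeta\le f\le1/\zeta$ on $J$, where $0<\zeta\le1/20$. For a nondecreasing function $g:(0,1]\to(0,1/16]$,
$$a(\tau+v)\ge g(v)\qquad\text{for }0<v\le1.$$

The numerical bounds only ensure that the model contains our lower-bound examples. The main case is $g(v)=c_0v^k$ with $k>0$. If the effect is the same for all $u$, this holds whenever the ACDE at $\tau+v$ is at least $c_0kv^{k-1}$. The simulation curve of Bong and Lee (2023) has $k=2$. Assumption 4 bounds only the marginal density, so it does not require overlap between types.

The sensitivity model of Bong and Lee (2023), applied on $J$, is
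$$\frac1\Gamma\le\frac{e(z'\mid u)\,e(z\mid u')}{e(z\mid u)\,e(z'\mid u')}\le\Gamma. \tag{1}$$
Model (R) implies (1) with $\Gamma=e^{3\gamma}$. For a threshold, the two models behave very differently.

**Theorem 1** (Identification). *Suppose that Assumptions 1, 2 and 4 hold.*

(a) *Under (R), (N), or (G) with $q\le1$, the law of $(Z,Y)$ determines $\tau$, even if $\sigma$ and $g$ are unknown.*

(b) *Under (1) alone, thresholds $0$ and $\eta$ can produce the same law of $(Z,Y)$ whenever $g(\eta)\le(\Gamma-1)/(4\Gamma+4)$.*

Part (a) rests on analytic continuation, which is unstable in general. The rest of the paper determines when a finite sample can exploit it.

## 3. Tests and Confidence Bounds under Hidden Bias

### 3.1. Extrapolation Weights

Fix an integer $n\ge1$, a level $t\ge0$ and a caliper $\eta>0$, with $12n^2\eta\le1$ and $t+3\eta\le2$. We compare a short *test window* $[t+2\eta,t+3\eta]$ with a long *reference window* $[t-12n^2\eta,t]$. The local null hypothesis is
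$$H(t,\eta):\quad \mu(z,U)\text{ is almost surely constant in }z\in[t-12n^2\eta,\,t+3\eta).$$
It is implied by the sharp hypothesis that no individual is affected in this range.

Let $\mathbf p=(p_0,\dots,p_{n-1})^\top$ be the orthonormal Legendre polynomials on $[-12n^2,0]$, and put $v_i=(Z_i-t)/\eta$. Define
$$K(v)=\mathbb I(2\le v\le3)-\mathbb I(-12n^2\le v\le0)\,\mathbf p(v)^\top\int_2^3\mathbf p(x)\,dx.$$
This kernel is orthogonal to all polynomials of degree below $n$. The length $n^2$ of the reference window keeps its $L^2$ norm bounded as $n$ grows. This scaling of polynomials near an endpoint is classical; see Demanet and Townsend (2019) for related extrapolation bounds.

Under (F), we use the given $n$. Under (R), (N) and (G), we take
$$n=\lceil\log N\rceil.$$

### 3.2. Tests of No Local Effect

We construct e-values, that is, nonnegative statistics with null expectation at most one (Vovk and Wang, 2021). Rejecting when an e-value reaches $1/\alpha$ gives a test of level $\alpha$.

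**Models (N), (G) and (F).** Under (N) and (G), set $L=\sigma^{-n-1}(n!)^q$. Let
$$\Delta(\eta)=4nL\frac{(12n^2\eta)^n}{n!},\qquad \lambda_l=\min\Big\{\frac12,\frac{2^l}{\sqrt{N\eta}}\Big\}.$$
Whatever the value of $U_i$, the weight $K(v_i)$ has conditional mean at most $\eta\Delta(\eta)$ in absolute value. Using the product form of Waudby-Smith and Ramdas (2024), define
$$W(t,\eta)=\sum_{l\ge1}2^{-l}e^{-N\lambda_l\eta\Delta(\eta)}\prod_{i=1}^N\{1+\lambda_lK(v_i)Y_i\}. \tag{2}$$

**Model (R).** Since $e_0$ may be rough, we balance polynomials on the observed exposures. Let $\mathcal I_-$ and $\mathcal I_+$ index the individuals in the reference and test windows, and set
$$\mathbf G=\sum_{i\in\mathcal I_-}\mathbf p(v_i)\mathbf p(v_i)^\top,\qquad \mathbf c=\sum_{i\in\mathcal I_+}\mathbf p(v_i).$$
Put $w_i=1$ on $\mathcal I_+$, $w_i=-\mathbf p(v_i)^\top\mathbf G^{-1}\mathbf c$ on $\mathcal I_-$, and $w_i=0$ otherwise. Let $V=\sum_iw_i^2$.

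By Bayes' rule, any regression produced by confounding alone belongs to
$$\mathcal M_\gamma=\Big\{z\mapsto\frac{\int\psi(\theta)e^{\theta z}\,d\pi(\theta)}{\int e^{\theta z}\,d\pi(\theta)}:\ \pi\text{ is a probability on }[0,\gamma],\ 0\le\psi\le1\Big\}.$$
For a function $m$, define
$$T(m)=V^{-1/2}\max_z\Big|\sum_{i:Z_i\ge z}w_i\{Y_i-m(Z_i)\}\Big|,\qquad W(t,\eta)=\tfrac13\exp\Big\{\inf_{m\in\mathcal M_\gamma}T(m)^2\Big\}. \tag{3}$$
If $\mathbf G$ is singular or $\mathcal I_+$ is empty, set $W(t,\eta)=1$. The maximum over partial sums lets us handle the unknown denominators in $\mathcal M_\gamma$ without estimating them.

### 3.3. A Confidence Bound for the Threshold

Let $\mathcal H$ be the set of integer powers of two in $[1/N,1/(12n^2)]$.

> **Algorithm 1.** An upper confidence bound for the causal threshold.
>
> **Input:** The data, an assignment model, a level $\alpha$, and weights $\omega(\eta)\ge0$ with $\sum_{\eta\in\mathcal H}\omega(\eta)\le1$.
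>
> (a) Compute $W(t,\eta)$ for $\eta\in\mathcal H$ and $t\in\{0,\eta,2\eta,\dots\}$ with $t+3\eta\le2$.
>
> (b) For $s\in[0,2]$, form
> $$\mathcal W(s)=\sum_{\eta\in\mathcal H}\omega(\eta)\sum_{t:\,t+3\eta\le s}\Big(\frac{\eta}{s-t}\Big)^2W(t,\eta).$$
>
> **Output:** $\hat\tau=\sup\{s\in[0,2]:\mathcal W(s)<1/\alpha\}$.

**Theorem 2** (Finite-Sample Validity). *Under Assumptions 1–3, $\mathbb E\,W(t,\eta)\le1$ whenever $H(t,\eta)$ holds. Moreover, $\mathbb P(\tau\le\hat\tau)\ge1-\alpha$.*

Assumption 4 is not needed here. Repeating the algorithm over a range of $\sigma$ gives a sensitivity analysis for the threshold.

## 4. Asymptotic Properties of the Threshold Estimator

### 4.1. The Accuracy of a Randomized Trial

Let $R_N$ be the minimax accuracy. It is the infimum of those $r$ for which some estimator $\tilde\tau$ satisfies $\mathbb P(|\tilde\tau-\tau|\le r)\ge3/4$ in every population obeying Assumptions 1–4 with the given model and parameters. The guess $\tilde\tau=1/2$ shows that $R_N\le1/2$. Define
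$$S(\eta)=N\eta\,g(\eta)^2,\qquad r_N(x)=\inf\{\eta\in(0,1]:S(\eta)\ge x\},\qquad r_N=r_N(1),$$
and
$$\eta_*=\tfrac1{200}\min\{\sigma n^{-1-q},\,n^{-2}\}.$$

**Theorem 3** (Trial Accuracy). *There is a constant $C$, depending only on $\zeta$ and $\alpha$, with the following property. Suppose that Assumptions 1–4 hold with (R), (N) or (G), that $N\ge16$, and that*
$$r_N\ge(\log N)/N,\qquad r_N(C\log N)<\eta_*/2. \tag{4}$$

(a) *With $\omega(\eta)=\frac14\min(\eta/r_N,r_N/\eta)$, we have $\mathbb P(\tau\le\hat\tau\le\tau+Cr_N)\ge1-2\alpha$.*

(b) *With $\omega(\eta)=1/\log_2N$, which does not involve $g$, the same holds with $r_N$ replaced by $r_N(\log\log N)$.*

(c) *We have $R_N\ge r_N/200$, even if the model is restricted to trials in which $Z$ is standard normal and independent of $(U,Y(\cdot))$.*

Thus, for every onset shape satisfying (4), hidden bias costs at most a constant factor. For $g(v)=c_0v^k$, the rate is $N^{-1/(2k+1)}$, and it is $(\log\log N/N)^{1/(2k+1)}$ when $k$ is not used. The models grow as $\sigma$ decreases. If the true $\sigma$ is fixed but unknown, running the algorithm with $\sigma=1/\log N$ therefore gives these rates for all large $N$.

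### 4.2. The All-or-Nothing Law

From now on, $g(v)=c_0v^k$ with $k>0$ and $0<c_0\le1/16$, and $\sigma$ may depend on $N$. Set
$$\rho_N=\Big(\frac{\log N}{N}\Big)^{1/(2k+1)},\qquad \sigma_N^*=(\log N)^{1+q}\rho_N.$$

**Theorem 4** (All or Nothing). *In each of the models (R), (N) and (G), there are constants $0<c<C<\infty$, depending only on $(k,q,c_0,\zeta)$, such that the following hold as $N\to\infty$.*

(a) *If $\sigma\ge C\sigma_N^*$, then $R_N\asymp N^{-1/(2k+1)}$.*

(b) *If $\sigma\le c\sigma_N^*$, then $R_N\to1/2$.*

*Part (b) holds even if the outcome is binary and the effect $\mu(z,u)-\mu_0(u)$ is continuous, nondecreasing and the same for all $u$.*

Outside a constant-factor range of $\sigma$, there are no intermediate rates. With $q=0$ and $\Gamma=e^{3/\sigma}$, part (a) gives the odds ratio displayed in the introduction.

The critical scale has a simple explanation. Polynomials of degree $n\approx\log N$ capture the confounding over a window of length $\sigma n^{1-q}$. They can be extrapolated stably for a fraction $n^{-2}$ of that length, which is $\sigma n^{-1-q}$. An effect at an unknown location needs a distance $\rho_N$ to become visible. If the extrapolation reaches this far, the threshold is detected and can then be refined to the trial rate. Otherwise, a confounder can cancel the effect almost exactly. Under (R), this confounder consists of about $\log N$ coin tosses.

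### 4.3. The Roles of Smoothness and Measurement

The same dichotomy holds with finitely many derivatives. The assignment density must be smoother than the onset of the effect.

**Theorem 5** (Finite Smoothness). *Consider model (F) with fixed $n$ and $L=L_N\ge\sqrt{n!}$. There are constants $c,C>0$, depending only on $(n,k,c_0,\zeta)$, such that:*

(a) *if $n>k$ and $L\le c\rho_N^{k-n}$, then $R_N\asymp N^{-1/(2k+1)}$;*

(b) *if $L\ge C\max(1,\rho_N^{k-n})$, then $R_N\to1/2$.*

Finally, measuring every confounder could lower the noise needed for the trial rate by at most a power of $\log N$.

**Theorem 6** (Measured Confounders). *Consider model (N), and allow estimators to use $U_1,\dots,U_N$. If $\sigma=o(N^{-1/(2k+1)})$, then $N^{1/(2k+1)}R_N\to\infty$.*

## 5. Conclusion

A causal threshold can withstand far more hidden bias than the small effects near it would suggest. Under the odds-ratio bound (1) alone, any $\Gamma>1$ destroys point identification of a gradual onset. Under the dose model or smooth assignment noise, the threshold is as estimable as in a randomized trial, up to a critical strength of confounding that grows with the sample size.

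The results have limitations. The noise must be part of the exposure actually received, so measurement error does not qualify. A clinical or legal rule that sorts individuals abruptly at some exposure level can violate Assumption 3 and imitate a threshold. The benchmark is a non-sequential trial with a bounded exposure density. The lower bound uses the freedom in Assumption 4 for the effect to grow faster than $g$, so a parametric onset could change the logarithmic factor. We have not optimized constants, studied finite-sample power, or developed an efficient method for the infimum in (3). The exact constant at the transition remains open.

# Supplementary Materials

## S.1 Auxiliary Results and Proofs

### S.1.1 Preliminaries

We use two published inequalities.

*Maximal inequality* (Hoeffding, 1963). Let $X_i$ be independent and centered, with $X_i$ in an interval of length $|w_i|$. Then
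$$\mathbb P\Big\{\max_j\Big|\sum_{i\le j}X_i\Big|\ge x\Big(\sum_iw_i^2\Big)^{1/2}\Big\}\le2e^{-2x^2}.$$

*Matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Let $\mathbf G$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\mathbb E\mathbf G\succeq\nu\mathbf I$. Then $\mathbb P\{\lambda_{\min}(\mathbf G)\le\nu/2\}\le ne^{-\nu/(8R)}$.

We also use
$$\|\varphi^{(n)}\|_\infty\le\sqrt{n!},\qquad\|\varphi^{(n)}\|_1\le\sqrt{n!}. \tag{S.1}$$
The first bound follows from Fourier inversion and the bound $\sqrt{n!}$ on the $n$th absolute normal moment. The second follows from Cauchy–Schwarz, since the $n$th Hermite polynomial has squared norm $n!$ under $\varphi$. In particular, (N) implies (G) with $q=1/2$.

**Lemma S.1** (Weights). *We have $\|\mathbf p(v)\|^2\le1/12$ on $[-12n^2,0]$ and $\|\mathbf p(v)\|^2\le e^2/12<1$ on $[2,3]$. Consequently, $|K|\le1$, $\|K\|_2^2\le2$ and $\|K\|_1\le4n$. Under (N), (G) or (F), for every $u$,*
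$$\Big|\int K\Big(\frac{z-t}\eta\Big)e(z\mid u)\,dz\Big|\le\eta\Delta(\eta). \tag{S.2}$$

*Proof.* Write $H=12n^2$. Then $p_j(v)=\sqrt{(2j+1)/H}\,P_j(1+2v/H)$, where $P_j$ is the standard Legendre polynomial. It satisfies $|P_j|\le1$ on $[-1,1]$ and, by Laplace's integral formula, $|P_j(\cosh x)|\le e^{jx}$ for $x\ge0$.

For $v\in[2,3]$, we have $1+2v/H\le1+1/(2n^2)\le\cosh(1/n)$. Thus $|P_j(1+2v/H)|\le e$ for $j<n$. Since $\sum_{j<n}(2j+1)=n^2$, the bounds on $\mathbf p$ follow.

On the reference interval, $K$ is therefore bounded by $e/12$ and has squared $L^2$ norm at most $e^2/12$. Its $L^1$ norm there is at most $\sqrt{He^2/12}=en$. This gives the bounds on $K$.

Finally, $\int Kp_j=0$ for every $j<n$. Subtract from $e(\cdot\mid u)$ its Taylor polynomial of degree $n-1$ at $t$. On the two windows, the remainder is at most $L(H\eta)^n/n!$, which proves (S.2). ∎

All our lower bounds use populations of the following **standard form**. Draw $Z\sim N(0,1)$, and then draw $U$ given $Z$. With an independent uniform variable $\upsilon$ on $[0,1]$, put
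$$Y(z)=\mathbb I\{\upsilon\le\mu_0(U)+a(z)\},$$
where $\mu_0\in[1/4,3/4]$, $a\in[0,1/4]$ and $a(z)=0$ for $z\le0$. Assumptions 1 and 2 hold, and the effect is $a(z)$ for every $u$. The density condition in Assumption 4 holds because $\varphi(2)>1/20$.

We also write
$$a_s(z)=g(z\wedge1)\,\mathbb I(z>s),\qquad d_\eta=a_0-a_\eta=g\,\mathbb I_{(0,\eta]}.$$
For $s\in[0,1]$, the effect $a_s$ has threshold $s$ and satisfies Assumption 4.

### S.1.2 Proof of Theorem 1

(a) Under (R), $b\in\mathcal M_\gamma$ is real analytic. Under (G) with $q\le1$, the function $fb=\mathbb E[\mu_0(U)e(\cdot\mid U)]$ has $n$th derivative at most $\sigma^{-n-1}n!$, so it is real analytic.

Suppose that two populations in the same model have the same observed law and thresholds $\tau<\tau'$. Their confounding parts agree almost everywhere on $[-1,\tau)$, and hence on $J$. Their causal parts must then agree almost everywhere. On $(\tau,\tau')$, however, one is positive and the other is zero.

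(b) Use the standard form with $U\in\{-1,1\}$,
$$\mathbb P(U=1\mid Z=z)=\tfrac12+2d_\eta(z),\qquad\mu_0(U)=\tfrac12-\tfrac U4,\qquad a=a_0.$$
The ratios in (1) are at most $\{1+4g(\eta)\}/\{1-4g(\eta)\}\le\Gamma$. The observed regression is $1/2-d_\eta+a_0=1/2+a_\eta$. The observed law is therefore that of a randomized trial with threshold $\eta$. ∎

### S.1.3 Proof of Theorem 2

Assume $H(t,\eta)$. For statistic (2), inequality (S.2) gives
$$\mathbb E[K(v_i)Y_i\mid U_i]=\mu(t,U_i)\int K\Big(\frac{z-t}\eta\Big)e(z\mid U_i)\,dz\le\eta\Delta(\eta).$$
Each factor in the $l$th product is positive and has mean at most $e^{\lambda_l\eta\Delta(\eta)}$. Independence gives $\mathbb EW\le1$.

For statistic (3), the regression agrees on the two windows with some $m\in\mathcal M_\gamma$. Condition on the exposures and order them downward. The maximal inequality gives $\mathbb P\{T(m)\ge x\}\le2e^{-2x^2}$. Hence $\mathbb Ee^{T(m)^2}\le1+\int_1^\infty2y^{-2}dy=3$, and again $\mathbb EW\le1$.

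If $\tau<0$, coverage is automatic. Otherwise, every term of $\mathcal W(\tau)$ concerns a true local null. For each $\eta$, the factors $\{\eta/(\tau-t)\}^2$ sum to at most $\sum_{j\ge3}j^{-2}<1$. Thus $\mathbb E\mathcal W(\tau)\le1$. By Markov's inequality, $\mathcal W(\tau)<1/\alpha$ with probability at least $1-\alpha$, and on this event $\hat\tau\ge\tau$. ∎

### S.1.4 Proof of Theorem 3

**Lemma S.2** (Power). *There are constants $c_1,C_1>0$, depending only on $\zeta$, with the following property. Suppose that Assumptions 1–4 hold, $\eta\in\mathcal H$, $0\le t\le\tau<t+\eta$ and $S=S(\eta)\ge C_1$. Under (R), (N) or (G), assume $(\log N)/N\le\eta\le\eta_*$. Under (F), assume $\Delta(\eta)\le\zeta g(\eta)/4$. Then*
$$\mathbb P\{W(t,\eta)\ge e^{c_1S}\}\ge1-C_1/S.$$

*Proof.* Write $g=g(\eta)$ and $\Delta=\Delta(\eta)$. Almost everywhere, $a=0$ on the reference window and $a\ge g$ on the test window.

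*Statistic (2).* Under (N) or (G), the bounds $(n/e)^n\le n!\le n^n$ give
$$\eta\Delta\le\frac{4n\eta}{\sigma}\Big(\frac{12e\,n^{1+q}\eta}{\sigma}\Big)^n\le e^{-n}\le\frac1N.$$
Thus $\Delta\le g^2/S\le\zeta g/4$ in these models too, if $C_1$ is large.

Put $X_i=K(v_i)Y_i$. By Lemma S.1,
$$\mathbb EX_i\ge\eta(\zeta g-\Delta),\qquad\mathbb EX_i^2\le2\eta/\zeta.$$
For $S\ge256\zeta^{-4}$, some $\lambda=\lambda_l$ lies in $(\zeta^2g/16,\zeta^2g/8]$, and its index satisfies $2^l\le\sqrt S$. Let
$$\Xi=\sum_i\log(1+\lambda X_i)-N\lambda\eta\Delta.$$
For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Therefore
$$\mathbb E\Xi\ge N\eta\lambda\Big(\zeta g-2\Delta-\frac{2\lambda}\zeta\Big)\ge\frac{\zeta^3S}{64},\qquad\operatorname{Var}\Xi\le\frac{8N\eta\lambda^2}{\zeta}\le\frac{\zeta^3S}{8}.$$
By Chebyshev's inequality, $W\ge2^{-l}e^{\Xi}\ge S^{-1/2}e^{\zeta^3S/128}$ outside an event of probability at most $2048/(\zeta^3S)$. This proves the claim for (2).

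*Statistic (3).* Let $N_+=|\mathcal I_+|$. We have $\mathbb E\mathbf G\succeq\zeta N\eta\,\mathbf I$, and each summand of $\mathbf G$ has norm at most $1/12$. By the matrix and scalar Chernoff inequalities,
$$\lambda_{\min}(\mathbf G)\ge\zeta N\eta/2,\qquad N_+\ge\zeta N\eta/2$$
outside an event of probability at most $ne^{-\zeta N\eta}+e^{-\zeta N\eta/8}$. This probability is $O(1/S)$, since $n\le N\eta+1$ and $S\le N\eta$. When both bounds hold, $\|\mathbf c\|\le N_+$ gives
$$V=N_++\mathbf c^\top\mathbf G^{-1}\mathbf c\le\frac{4N_+^2}{\zeta N\eta}. \tag{S.3}$$

Fix any $m\in\mathcal M_\gamma$. Let $(\pi,\psi)$ represent the true $b$, and let $(\pi',\psi')$ represent $m$. Define the product of their denominators,
$$Q(z)=\frac1{Q_0}\iint e^{(\theta+\theta')z}\,d\pi(\theta)\,d\pi'(\theta'),$$
with $Q_0$ chosen so that $Q(t+3\eta)=1$. Then $Q$ is positive and nondecreasing, and $Q\ge e^{-2\gamma\eta}\ge1/2$ on the test window. Moreover,
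$$Q(z)\{b(z)-m(z)\}=\frac1{Q_0}\iint\{\psi(\theta)-\psi'(\theta')\}e^{(\theta+\theta')z}\,d\pi(\theta)\,d\pi'(\theta').$$
For $z\le t+3\eta$, the $n$th derivative of this function is at most $(2\gamma)^n$ in absolute value. On the two windows, it is therefore within
$$\frac{(24\gamma n^2\eta)^n}{n!}\le(24e\gamma n\eta)^n\le e^{-n}\le\frac1N$$
of a polynomial of degree below $n$. The weights annihilate such polynomials, and $\sum_i|w_i|\le\sqrt{NV}$. It follows that
$$\sum_iw_iQ(Z_i)\{a+b-m\}(Z_i)\ge\frac{N_+g}2-\sqrt V. \tag{S.4}$$

On the windows, $Q(z)=\int_0^1\mathbb I\{Q(z)>y\}\,dy$, and each set $\{Q>y\}$ is an upper interval. Write $a+b-m=(Y-m)-(Y-a-b)$. The left side of (S.4) is then at most $\sqrt V\{T(m)+T(a+b)\}$. Since $m$ was arbitrary, (S.3) yields
$$\inf_{m\in\mathcal M_\gamma}T(m)\ge\tfrac14\sqrt{\zeta S}-1-T(a+b).$$
The function $a+b$ is the true regression. Thus $T(a+b)\le\sqrt{\zeta S}/16$ outside an event of probability at most $2e^{-\zeta S/128}$. For large $S$, we obtain $W\ge e^{\zeta S/64}/3$, which proves the claim for (3). ∎

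*Proof of parts (a) and (b).* Call $\eta$ *good* if
$$S(\eta)\ge C_2\{1+\log(1/\omega(\eta))\}.$$
Choose $C_2\ge2C_1/\alpha$ so large that every good $\eta$ satisfies $\omega(\eta)e^{c_1S(\eta)}\ge49/\alpha$.

Let $\eta_+$ be the largest power of two not exceeding $\eta_*$. By (4), $\eta_+\in\mathcal H$ and $S(\eta_+)\ge C\log N$. Both weight choices give $\omega(\eta_+)\ge1/(4N)$. For large $C$, the scale $\eta_+$ is therefore good and satisfies
$$\omega(\eta_+)(2N)^{-2}e^{c_1S(\eta_+)}\ge1/\alpha. \tag{S.5}$$

Put $x=1$ in part (a) and $x=\log\log N$ in part (b). Since $S(\eta)/\eta$ is nondecreasing, $S(\eta)\ge x\eta/r_N(x)$ for $\eta>r_N(x)$. For such $\eta$, the quantity $\log(1/\omega(\eta))$ equals $\log(4\eta/r_N)$ in (a) and is at most $2x$ in (b). Hence every $\eta\in\mathcal H$ with $\eta\ge C_3r_N(x)$ is good, for a constant $C_3>1$ depending only on $C_2$. Let $\eta_-$ be the smaller of $\eta_+$ and the least power of two that is at least $C_3r_N(x)$.

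Apply Lemma S.2 to each $\eta\in\mathcal H\cap[\eta_-,\eta_+]$, with $t_\eta=\eta\lfloor\tau/\eta\rfloor$. Because $S(2\eta)\ge2S(\eta)$, the failure probabilities sum to at most $2C_1/S(\eta_-)\le\alpha$. Suppose that no failure occurs.

For $s\in[\tau+3\eta_-,2]$, choose the largest of these scales with $\tau+3\eta\le s$. Then $W(t_\eta,\eta)$ appears in $\mathcal W(s)$. If $\eta<\eta_+$, we have $s-t_\eta<7\eta$, so goodness gives $\mathcal W(s)\ge1/\alpha$. If $\eta=\eta_+$, the same conclusion follows from (S.5), since $\eta_+/(s-t_\eta)\ge1/(2N)$.

Hence $\hat\tau\le\tau+3\eta_-\le\tau+6C_3r_N(x)$. Theorem 2 supplies the other inequality.

*Proof of part (c).* Let $\eta=r_N/100$. Use the standard form with constant $U$, $\mu_0=1/2$, and effect $a_0$ or $a_\eta$. Both populations belong to all three models. The Kullback–Leibler divergence of a Bernoulli$(1/2+x)$ law from a Bernoulli$(1/2)$ law is at most $4x^2$. The divergence between the two samples is therefore at most
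$$4\varphi(0)S(\eta)\le4\varphi(0)S(r_N/2)/50<0.04.$$
By Pinsker's inequality, their total variation distance is below $1/2$. No estimator can then have error below $\eta/2$ with probability $3/4$ under both. ∎

### S.1.5 Proof of Theorem 4

For $g(v)=c_0v^k$, we have $r_N(x)=\{x/(c_0^2N)\}^{1/(2k+1)}$ whenever this is at most one. Condition (4) thus holds for large $N$ if $\sigma$ exceeds a large multiple of $\sigma_N^*$. Part (a) follows from Theorem 3 with $\alpha=1/8$.

For part (b), we first show that it suffices to construct a confounding curve that nearly cancels an effect. The argument is the second-moment method for mixtures (Ingster and Suslina, 2003).

**Lemma S.3** (Masking). *Fix $A_0>0$, and let $\eta=c_2\rho_N$, where $4(A_0+1)c_2^{2k+1}<1/(4k+2)$. Suppose that for all large $N$ there is a continuous function $B:\mathbb R\to[0,3/20]$, nondecreasing on $[0,\infty)$, such that*
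$$B(v)\ge g(v\wedge1)\ \text{ for }v\ge\eta,\qquad\int_{-\infty}^\eta B^2\le A_0\eta^{2k+1},\qquad\int_{-\infty}^{-\sqrt\eta}B^2\le N^{-3}. \tag{S.6}$$
*Suppose also that, for every $\tau\in[0,1]$, the assignment model permits a standard form with $b(z)=1/2-B(z-\tau)$. Then $R_N\to1/2$.*

*Proof.* Set $a(\tau+v)=0$ for $v\le0$, and
$$a(\tau+v)=\max\{\min(1,v/\eta)B(v),\ g(v\wedge1)\}\qquad\text{for }v>0.$$
This effect is continuous and nondecreasing. It has threshold $\tau$ and satisfies Assumption 4.

The observed regression is $1/2+D(z-\tau)$, where $D=-B$ on $(-\infty,0]$ and $D=0$ on $[\eta,\infty)$. On $(0,\eta)$, we have $|D|\le\max(B,g)$. Thus $\|D\|_2^2\le(A_0+1)\eta^{2k+1}$.

Let $\mathbb P_*$ be the law of a sample in which $Z$ is standard normal and $Y$ is an independent fair coin. Let $\mathcal L_\tau$ be the likelihood ratio of our sample with respect to $\mathbb P_*$. Then
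$$\mathbb E_*[\mathcal L_\tau\mathcal L_{\tau'}]=\Big\{1+4\int D(z-\tau)D(z-\tau')\varphi(z)\,dz\Big\}^N.$$
This is always at most $N^\beta$, where $\beta=4(A_0+1)c_2^{2k+1}$.

If $\tau'-\tau\ge2\sqrt\eta$, then $z-\tau'\le-\sqrt\eta$ wherever $D(z-\tau)\ne0$. By Cauchy–Schwarz and (S.6), the integral is then at most $N^{-3/2}$.

Draw $\tau$ uniformly from a subinterval of $[0,1]$ of fixed length $\epsilon$. The chi-squared divergence of the resulting mixture from $\mathbb P_*$ is at most
$$e^{4/\sqrt N}-1+\frac{4\sqrt\eta}{\epsilon}N^\beta\longrightarrow0.$$
The mixtures over $[0,\epsilon]$ and $[1-\epsilon,1]$ therefore both approach $\mathbb P_*$ in total variation. An estimator with accuracy better than $1/2-\epsilon$ would distinguish them with total error probability at most $1/2$. Hence $\liminf R_N\ge1/2-\epsilon$ for every $\epsilon\in(0,1/2)$. ∎

We now construct $B$. It must be tiny to the left of zero and rise quickly to the right. We use the growth of Chebyshev polynomials outside $[-1,1]$, a familiar tool in mixture problems (Wu and Yang, 2019).

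**Step 1: A polynomial with a steep edge.** Let $M$ be the largest even integer with $11^M\le\eta^{-k/2}$, so that $M\asymp\log N$. With $\mathsf T_j$ the Chebyshev polynomials, define the Fejér polynomial
$$F(x)=M^{-2}\sum_{|j|<M}(M-|j|)\,\mathsf T_{|j|}(x).$$
Its weights sum to one, and those with $|j|\ge M/2$ sum to at least $1/4$. Since $F(\cos\vartheta)=\sin^2(M\vartheta/2)/\{M^2\sin^2(\vartheta/2)\}$ and $\mathsf T_j(\cosh\vartheta)=\cosh j\vartheta$,
$$0\le F(x)\le\min\Big\{1,\frac2{M^2(1-x)}\Big\}\quad(|x|\le1),\qquad\tfrac18e^{M\vartheta/2}\le F(\cosh\vartheta)\le\cosh M\vartheta\quad(\vartheta\ge0). \tag{S.7}$$

Let $\Lambda$ be the logistic distribution function under (R), and the standard normal distribution function otherwise. In both cases,
$$\tfrac15\min(1,|x|)\le|\Lambda(x)-\tfrac12|\le\tfrac12|x|,\qquad\Lambda(x)\le e^x.$$
Define
$$\Psi(y)=pF(4p-1),\qquad\text{where }p=\Lambda(y/M^2).$$
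This function is nonnegative, and it is nondecreasing for $y\ge0$. For $1\le x\le3$, we have $\sqrt{x-1}\le\operatorname{arccosh}x\le\sqrt{2(x-1)}$. Combining these facts with (S.7) gives
$$\begin{aligned}
\Psi(y)&\le e^{y/M^2}\min\{1,\,3/\min(M^2,|y|)\}&&\text{for }y\le0,\\
\Psi(y)&\le\cosh2<4&&\text{for }0\le y\le1,\\
\Psi(y)&\ge\tfrac1{16}\exp\{0.4\min(M,\sqrt y)\}&&\text{for }y\ge0.
\end{aligned}\tag{S.8}$$
The first two bounds imply $\int_{-\infty}^1\Psi^2\le24$.

For $1\le y\le M^{3+q}$, we have $\min(M,\sqrt y)\ge y^{1/(3+q)}$. There is consequently a constant $A\ge1$, depending only on $k$ and $q$, such that
$$A\Psi(y)\ge y^k\qquad\text{for }1\le y\le M^{3+q}. \tag{S.9}$$

By the recurrence $\mathsf T_{j+1}(x)=2x\mathsf T_j(x)-\mathsf T_{j-1}(x)$, the absolute coefficients of $\mathsf T_j(4p-1)$, as a polynomial in $p$, sum to at most $11^j$. Hence
$$B_1(v):=A\eta^k\Psi(v/\eta)=\sum_{j=1}^M\beta_j\,\Lambda\Big(\frac v{\eta M^2}\Big)^j,\qquad\sum_j|\beta_j|\le A\eta^k11^M\le A\eta^{k/2}. \tag{S.10}$$

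**Step 2: The masking curve.** Put
$$\ell=\eta M^{1+q},\qquad B_2(v)=\tfrac18\Lambda(v/\ell-M^2),\qquad B=B_1+B_2.$$
For large $N$, (S.10) gives $0\le B\le3/20$. We check the three conditions in (S.6).

On $[\eta,\eta M^{3+q}]$, inequality (S.9) gives $B_1(v)\ge v^k\ge g(v)$. Beyond this interval, $B_2\ge1/16\ge g(v\wedge1)$. This proves the first condition.

Next, $\int_{-\infty}^\eta B_1^2\le24A^2\eta^{2k+1}$. Also, $\int_{-\infty}^\eta B_2^2\le\ell e^{2-2M^2}$, which is eventually smaller than every power of $1/N$. The second condition therefore holds with $A_0=50A^2$. This constant does not depend on $c_2$, so we may now fix $c_2$ as Lemma S.3 requires.

Finally, $B_1(v)\le A\eta^k\exp\{v/(\eta M^2)\}$ for $v\le0$. Since $1/(\sqrt\eta M^2)$ grows like a positive power of $N$, up to logarithms, the third condition holds.

We have $\ell\asymp\sigma_N^*$. It remains to realize $b=1/2-B(\cdot-\tau)$ whenever $\sigma$ is below a small multiple of $\ell$.

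**Step 3: Model (R).** Given $Z=z$, draw independent Bernoulli variables $\xi_0,\dots,\xi_M$. Give $\xi_0$ success probability $8B_2(z-\tau)$, and give each of the others success probability $\Lambda\{(z-\tau)/(\eta M^2)\}$. Let $U=(\xi_0,\dots,\xi_M)$ and
$$\mu_0(U)=\frac12-\frac{\xi_0}8-\sum_{j=1}^M\beta_j\,\xi_1\cdots\xi_j. \tag{S.11}$$
By (S.10), $\mu_0\in[1/4,3/4]$ for large $N$, and $b(z)=1/2-B(z-\tau)$. Because $\Lambda$ is logistic, Bayes' rule gives
$$e(z\mid u)=\kappa(u)e_0(z)\exp\Big\{\frac z\ell\Big(\xi_0+\frac1M\sum_{j=1}^M\xi_j\Big)\Big\}.$$
The coefficient of $z$ lies in $[0,2/\ell]$. Thus (R) holds whenever $\sigma\le\ell/2$.

**Step 4: Model (N).** With independent standard normal variables $\varepsilon_j$, let
$$U^{(0)}=Z+\ell\varepsilon_0,\qquad U^{(j)}=Z+\eta M^2\varepsilon_j\quad(1\le j\le M),$$
and let $U$ be the vector of these variables. Define $\mu_0$ by (S.11), with $\xi_0=\mathbb I(U^{(0)}>\tau+\ell M^2)$ and $\xi_j=\mathbb I(U^{(j)}>\tau)$ for $j\ge1$. Again $b(z)=1/2-B(z-\tau)$.

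Here $\ell=\eta M^{3/2}$. Given $U$, the exposure is normal with precision
$$1+\ell^{-2}+M(\eta M^2)^{-2}=1+2\ell^{-2}\le4\ell^{-2}$$
for large $N$. Thus (N) holds whenever $\sigma\le\ell/2$.

**Step 5: Model (G).** Consider $M$ independent normal variables with mean $v$ and standard deviation $\eta M^2$. The probability that the first $j$ are positive is $\Lambda\{v/(\eta M^2)\}^j$. Their average is sufficient for $v$ and has standard deviation $\eta M^{3/2}$. This probability is therefore the convolution of a function with values in $[0,1]$ and a normal density with that standard deviation.

By (S.1) and (S.10), for every $n\ge0$,
$$|B_1^{(n)}|\le A\eta^{k/2}\,\ell^{-n}M^{(q-1/2)n}\sqrt{n!}.$$
The exponential series gives $M^n\le(2q)^nn!\,e^{M/(2q)}$, and the choice of $M$ gives $e^{M/2}\le\eta^{-k/4}$. With $C_q=(2q)^q\ge1$, it follows that
$$|B_1^{(n)}|\le A\eta^{k/4}(C_q/\ell)^n(n!)^q.$$
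Also, $|B_2^{(n)}|\le\ell^{-n}\sqrt{n!}/8$. For large $N$, we therefore have $|B^{(n)}|\le\frac14(C_q/\ell)^n(n!)^q$ for all $n$.

Now take $U\in\{-1,1\}$, with
$$\mathbb P(U=1\mid Z=z)=\tfrac12+2B(z-\tau),\qquad\mu_0(U)=\tfrac12-\tfrac U4. \tag{S.12}$$
Then $b(z)=1/2-B(z-\tau)$. Both values of $U$ have probability at least $1/5$, and
$$e(z\mid\pm1)=\frac{\varphi(z)\{1/2\pm2B(z-\tau)\}}{\mathbb P(U=\pm1)}.$$
Leibniz's rule, (S.1) and $j!(n-j)!\le n!$ give
$$|\partial_z^ne(z\mid\pm1)|\le5(1+C_q/\ell)^n(n!)^q.$$
Thus (G) holds for large $N$ whenever $\sigma\le\ell/(2C_q)$.

In all three models, Lemma S.3 now proves part (b). ∎

### S.1.6 Proof of Theorem 5

(a) Let $\eta_+$ be the least power of two with $S(\eta_+)\ge C\log N$, where $C$ is the constant in Theorem 3. Then $\eta_+\asymp\rho_N$. Since $\Delta(\eta)$ is a constant multiple of $L\eta^n$ and $n>k$, a sufficiently small $c$ ensures that $\Delta(\eta)\le\zeta g(\eta)/4$ for all $\eta\le\eta_+$. Lemma S.2 applies at these scales, and the proof of Theorem 3(a) goes through with this $\eta_+$. The two trials used for Theorem 3(c) satisfy (F), by (S.1), and give the matching lower bound.

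(b) Choose a fixed smooth nondecreasing function $\tilde g:(0,\infty)\to(0,1/8]$ that equals $g$ on $(0,1]$ and is constant on $[2,\infty)$. Choose a smooth nondecreasing function $\chi$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put $B(v)=\tilde g(v)\chi(v/\eta)$ for $v>0$, and $B(v)=0$ otherwise.

Then (S.6) holds with $A_0=1$, and $|B^{(j)}|\le C'\max(1,\eta^{k-j})$ for $j\le n$. The construction (S.12) therefore gives $|\partial_z^ne|\le C''\max(1,\eta^{k-n})$. Taking $\eta=c_2\rho_N$ and applying Lemma S.3 proves the claim. ∎

### S.1.7 Proof of Theorem 6

Let $U\sim N(0,1-\sigma^2)$ and $Z=U+\sigma\varepsilon$, where $\varepsilon$ is an independent standard normal variable. Fix $A>0$ and put $\eta=Ar_N$. Compare the two standard forms with
$$\mu(z,u)=\tfrac12+a_\eta(z)\qquad\text{and}\qquad\mu(z,u)=\tfrac12-d_\eta(u)+a_0(z).$$
Their thresholds are $\eta$ and $0$. Their conditional means lie in $[1/4,3/4]$ and differ by $d_\eta(z)-d_\eta(u)$.

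The function $d_\eta$ takes values in $[0,g(\eta)]$ and has total variation $2g(\eta)$. Hence
$$\|d_\eta(\cdot+x)-d_\eta\|_2^2\le2g(\eta)^2|x|.$$
The density of $U$ is bounded uniformly for large $N$. The Kullback–Leibler divergence between the two samples of $(U,Z,Y)$ is therefore at most a constant multiple of
$$N\,\mathbb E\{d_\eta(U+\sigma\varepsilon)-d_\eta(U)\}^2\lesssim N\sigma g(\eta)^2=A^{2k}\sigma/r_N\longrightarrow0.$$
It follows that $R_N\ge Ar_N/2$ for all large $N$. Since $A$ is arbitrary, the theorem follows. ∎
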